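# Few Perturbations Cost Exponentially Many Iterations in Stateless Bi-level Interactive Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Mao, Liu, Xu and Zhu pose interactive inverse reinforcement learning as a bi-level problem. They state an $\mathcal O(1/\sqrt K)$ rate for an algorithm that probes the $m\times m$ lower-level Hessian along one random direction per iteration. We determine how far a better estimator can take this design. We study *stateless* methods, which compute each step by one fixed randomized rule from the local gradients, the mixed derivative and $q$ fresh Hessian–vector products. Let $\kappa>1$ bound the condition number, and let $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. We construct Markov games on which every such method needs $\exp(\Omega(m\min\{\rho^{2q},q^{-2}\}))$ iterations to reach a projected stationarity level that is independent of $m$. Conversely, given exact inner solutions and derivatives, a reweighted estimator attains the $1/\sqrt K$ rate for every $q\ge1$. For fixed $\kappa$, the best constant in this rate is $\exp(\Theta(m\rho^{2q}))$, up to factors polynomial in $m$. It is polynomial exactly when $q\ge(\ln m-\ln\ln m)/(2\ln(1/\rho))-\mathcal O(1)$.

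## 1 Introduction

In interactive inverse reinforcement learning (IIRL), a learner infers an expert's reward while acting in the same environment. Mao et al. [1] treat general-sum IIRL by bi-level optimization. The lower level fits the expert's reward, and the upper level improves the learner's return. The hypergradient involves the inverse of the lower-level Hessian. Each gradient evaluation used to measure that Hessian requires solving a multi-agent RL problem.

Their algorithm, BISIRL, replaces the $m$ coordinate perturbations of finite differences by one simultaneous perturbation (SPSA) [2]. Theorem 6.3 of [1] states that the rate is still $\mathcal O(1/\sqrt K)$. However, the Hessian estimate in their equation (4) is an outer product of two vectors. For $m\ge2$ it is singular, whereas their analysis needs it to be positive definite.

This raises the question of whether another estimator can deliver the intended saving. The estimator need not be accurate or unbiased. A slight tendency to point downhill suffices, because the outer loop accumulates it over many iterations. We find how strong that tendency can be.

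**Contribution statement.** We prove three results.

First, we construct two distributions of Hessians that produce *exactly* the same observations under any $q$ adaptive probes. Their hypergradients nevertheless have opposite signs, except with probability $\exp(-\Omega(m\min\{\rho^{2q},q^{-2}\}))$ (Theorem 6.2).

Second, we realize these Hessians in Markov games with bounded $C^4$ rewards, and derive an iteration lower bound for all stateless methods (Theorem 6.5). It places no restriction on the estimator's bias, variance or running time. For one probe and fixed $\kappa$, it is exponential in $m$ at constant accuracy.

Third, we give a stateless algorithm that, with exact inner solutions and derivatives, matches the exponent up to a factor depending only on $\kappa$ (Theorem 6.4). For fixed $\kappa$, this determines the number of probes needed for a $\mathrm{poly}(m)/\sqrt K$ guarantee up to an additive constant (Corollary 6.6).

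## 2 Related work

**IIRL.** Cooperative [3, 4] and zero-sum [5] models tie the two players' rewards together, and [1] removes this restriction. We use the formulation of [1] and examine the cost of its hypergradient step.

**Bi-level optimization.** Neumann-series estimators [6] use a number of Hessian products that grows with the target accuracy. Other methods use few products per iteration but keep an auxiliary vector [7, 8]. Second-order SPSA similarly keeps an averaged Hessian [9]. Ji et al. [10] prove a non-vanishing error for iterative differentiation with a short inner loop. Our lower bound covers every estimator within a given budget. Oracle lower bounds for unrestricted methods, such as [11], are polynomial and concern a different model.

**Matrix–vector lower bounds.** The closest results are those of Chewi et al. [12] and Dereziński, Epperly and Meyer [13]. The former need $\Omega(\sqrt\kappa\log m)$ products to estimate the trace of the inverse. The latter need about $\frac14\sqrt\kappa\ln(1/\varepsilon)$ products to solve a positive definite system with probability $5/6$. These theorems concern one run with constant success probability, so they leave open whether a small advantage can be accumulated. We lower the success probability to $1/2$ plus an exponentially small term.

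We borrow from these papers the use of randomly rotated matrices with prescribed eigenvalues, placed at Chebyshev points as in [12]. Our Lemma B.1 is a projection-slice argument, related to the determinantal witnesses that Childs [14] uses for quantum queries. The new ingredient is Lemma D.1, which couples random eigenvalue multiplicities with random spectral weights.

**Reweighting.** Our algorithm combines the angular Gaussian identity [15] with Chebyshev doubling [16]. Correcting an inverse by a determinant weight is the idea behind determinantal averaging [17]. The convergence argument follows Davis and Drusvyatskiy [18].

## 3 Model and problem statement

**Markov game.** A learner and an expert play a finite-horizon game with bounded true rewards $r_l$ and $r_e$. The expert maximizes its own return. The learner has reward models $r_{\theta_l}$ and $r_{\theta_e}$, with parameters in the unit balls of $\mathbb R^n$ and $\mathbb R^m$. We write $\Theta$ for either ball.

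As in [1, Appendix B], the joint policy $\pi_{\theta_l,\theta_e}$ is soft-optimal for $r_{\theta_l}+r_{\theta_e}$. In a one-step game, its density is proportional to $\exp(r_{\theta_l}+r_{\theta_e})$.

**Goal of the learner.** Let $f$ be the negative expected $r_l$-return of $\pi_{\theta_l,\theta_e}$. Let $L$ be the negative log-likelihood of the demonstrations plus $\frac\lambda2\|\theta_e\|^2$. The learner minimizes
$$F(\theta_l)=f(\theta_l,\theta_e^*(\theta_l)),\qquad \theta_e^*(\theta_l)=\arg\min_{\theta_e\in\Theta}L(\theta_l,\theta_e).$$
At the point $(\theta_l,\theta_e^*(\theta_l))$, put
$$c=\nabla_{\theta_l}f,\qquad b=\nabla_{\theta_e}f,\qquad J=\lambda^{-1}\nabla^2_{\theta_l\theta_e}L,\qquad A=\lambda^{-1}\nabla^2_{\theta_e}L.$$
The hypergradient of [1, Lemma 5.2] is
$$g=c-JA^{-1}b.$$
We call these data *admissible* if $\|c\|,\|b\|,\|J\|\le1$ and $I\preceq A\preceq\kappa I$.

## 4 Problem formulation

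**Probes.** A probe in direction $\Delta$ returns $A\Delta$. It is the limit of a two-sided gradient difference along $\Delta$, and equals that difference quotient when $L$ is quadratic in $\theta_e$.

A *$q$-probe estimator* receives $(c,J,b)$ and a random seed, makes at most $q$ adaptive probes, and outputs $\hat g$. It may be any measurable procedure, and may depend on the dimensions, the regularity constants and the iteration budget $K$.

**Stateless methods.** A *stateless $q$-probe method* fixes one such estimator, runs it with a fresh seed at each iteration, and updates
$$\theta_l(0)=0,\qquad \theta_l(k+1)=\Pi_\Theta\big(\theta_l(k)-\alpha_k\hat g_k\big).\tag{1}$$
The step sizes are deterministic and positive. They are either constant, or arbitrary subject to $\max_k\alpha_k\|\hat g\|\le2$ for every possible output $\hat g$.

**Remark on BISIRL.** In our hard games, $f$ is affine and $\nabla L$ is affine in $\theta_e$ with constant slope. With exact evaluations, the four difference quotients of BISIRL then depend only on $c,J,b$, the perturbation and one probe. The perturbation size and the accuracy of the inner loop have no effect on them.

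Suppose BISIRL starts at zero, uses its constant step size and draws i.i.d. bounded perturbations. On these games it is then a stateless one-probe method. This holds under any fixed convention for its singular system, such as damping or a pseudo-inverse.

## 5 Algorithm

### 5.1 Inner loop

We take the inner loop to return $\theta_e^*(\theta_l(k))$ exactly, so that only the cost of the hypergradient is measured.

### 5.2 Outer loop

The idea is visible with one probe. For $\Delta$ uniform on the unit sphere, the vector
$$(\Delta^TA\Delta)^{-m/2}\Big(c-m\,\frac{J\Delta\,\Delta^Tb}{\Delta^TA\Delta}\Big)$$
has mean $(\det A)^{-1/2}g$, by (3) below. Its direction is exactly right, but its scale varies exponentially with $A$. We reduce this variation by replacing $A$ with a polynomial in $A$ that is close to $I$.

Let $T_i$ be the Chebyshev polynomials, and define
$$Y=\frac{(\kappa+1)I-2A}{\kappa-1},\qquad T_*=T_{2q}\Big(\frac{\kappa+1}{\kappa-1}\Big)=\frac{\rho^{2q}+\rho^{-2q}}2,$$
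$$M=\frac{T_*I-T_{2q}(Y)}{T_*-1},\qquad \tau=\frac{T_*+1}{T_*-1}=\Big(\frac{1+\rho^{2q}}{1-\rho^{2q}}\Big)^2.$$
As a polynomial in $A$, the matrix $M$ has no constant term. Hence $A^{-1}M=\sum_{i<2q}\beta_iT_i(Y)$, with coefficients that depend only on $q$ and $\kappa$.

**Algorithm 1 (reweighted perturbation).** At each outer iteration:

1. Draw $y_0$ uniformly from the unit sphere of $\mathbb R^m$.
2. Use $q$ probes to compute $y_1=Yy_0$ and $y_{i+1}=2Yy_i-y_{i-1}$ for $1\le i<q$.
3. Set
$$s=\frac{T_*+1-2\|y_q\|^2}{T_*-1},\qquad \hat S=\sum_{i<2q}\beta_i\big(2y_{\lceil i/2\rceil}y_{\lfloor i/2\rfloor}^T-y_{i\bmod2}\,y_0^T\big).$$
4. Apply (1) with $\hat g=(\tau/s)^{m/2}\big(c-\frac ms J\hat Sb\big)$.

**Lemma 5.1.** For admissible data, $E\hat g$ equals $g$ times a scalar that is at least $1$. Moreover,
$$\|\hat g\|\le\sigma:=13qm\Big(\frac{1+\rho^{2q}}{1-\rho^{2q}}\Big)^{m+2}.$$

## 6 Analytical result

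**Assumption 6.1.** For every $\theta_l\in\Theta$, the data are admissible and $\nabla F(\theta_l)=g$. The gradient $\nabla F$ is $\ell$-Lipschitz for a given $\ell\ge1$.

Up to normalization, the analysis of [1] also uses these properties. Since $\nabla F$ need not vanish anywhere in $\Theta$, we use the projected stationarity measure of [18]:
$$G(\theta)=2\ell(\theta-\hat\theta),\qquad \hat\theta=\arg\min_{y\in\Theta}\{F(y)+\ell\|y-\theta\|^2\}.$$
When $\hat\theta$ is interior, $\|\nabla F(\theta)-G(\theta)\|\le\frac12\|G(\theta)\|$, so the two measures agree up to constants.

Throughout, $q\ge1$, $\kappa>1$, and
$$\Lambda=10^{-5}\,m\min\{\rho^{2q},q^{-2}\},\qquad \delta=\frac{\rho^{2q+1}}{25\sqrt\kappa}.$$

### 6.1 Computational complexity

**Theorem 6.2.** Suppose $\Lambda\ge1$, and fix a unit vector $b$. There are $c\in[0,1]$ and laws $P_+,P_-$ on $\{I\preceq A\preceq\kappa I\}$ such that:

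1. Every procedure that accesses $A$ through $q$ adaptive probes has the same output law under $P_+$ and $P_-$.
2. $P_+(b^TA^{-1}b\ge c+\delta)\ge1-e^{-\Lambda}$ and $P_-(b^TA^{-1}b\le c-\delta)\ge1-e^{-\Lambda}$.

The construction moves the spectral weights of $b$ in a direction that preserves their first $2q$ moments. This alone leaves a small signal. We cancel it exactly by correlating the weights with the eigenvalue multiplicities. One such move uses $\mathcal O(\rho^{-2q}+q^2)$ dimensions, and independent repetitions give the exponent.

The first consequence concerns a single estimate and does not involve the update (1).

**Corollary 6.3.** Suppose $\Lambda\ge1$.

1. If a $q$-probe estimator satisfies $\langle E\hat g,g\rangle\ge\|g\|^2$ for all admissible data with $\|g\|\ge\delta$, then $\sup E\|\hat g\|\ge\delta(e^\Lambda-1)$. The supremum is over admissible data.
2. Every $q$-probe procedure, on some admissible $A$, estimates $b^TA^{-1}b$ with error below $\delta$ with probability at most $\frac12+e^{-\Lambda}$. The same holds for finding $x$ with $\|Ax-b\|<\delta$.

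### 6.2 Convergence rate

Write $\mathcal E_K=\frac1K\sum_{k<K}E\|G(\theta_l(k))\|^2$.

**Theorem 6.4.** Under Assumption 6.1, Algorithm 1 with $\alpha_k=\sigma^{-1}\sqrt{2/(\ell K)}$ satisfies
$$\mathcal E_K\le6\sigma\sqrt{\ell/K}.$$

**Theorem 6.5.** Let $\lambda>0$, $\ell\ge1$ and $1\le K\le e^\Lambda/16$. For every stateless $q$-probe method, there is a Markov game on which
$$\mathcal E_K\ge\delta^2/12.$$
The game has $n=1$, bounded rewards and $C^4$ reward models, and it satisfies Assumption 6.1.

For $q=1$ and fixed $\kappa$, the error thus exceeds a constant for $e^{\Omega(m)}$ iterations, whatever estimator is substituted into BISIRL.

Let $C(m,q)$ be the infimum of all $C\ge1$ with the following property. For every $K$, some stateless $q$-probe method guarantees $\mathcal E_K\le C/\sqrt K$ on all problems satisfying Assumption 6.1 with $\ell=1$.

**Corollary 6.6.** There are $c_1,c_2>0$, depending only on $\kappa$, such that for $m\ge2$ and $1\le q\le m$,
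$$c_1m\rho^{2q}-c_2\ln m\ \le\ \ln C(m,q)\ \le\ c_2\,(m\rho^{2q}+\ln m).$$
Consequently, for fixed $\kappa$, the constant $C(m,q(m))$ is polynomially bounded if and only if
$$q(m)\ge\frac{\ln m-\ln\ln m}{2\ln(1/\rho)}-\mathcal O(1).$$

## 7 Conclusion

With exact inner solutions and derivatives, one perturbation per iteration suffices for a stateless method to converge at rate $1/\sqrt K$. The constant must then be exponential in the dimension of the expert's reward model. For fixed $\kappa$, the optimal exponent decays like $\rho^{2q}$ in the number of probes. A design like BISIRL therefore needs logarithmically many probes per step, or information beyond them, such as the auxiliary vector of [7, 8].

## A Notion and notations

The norm of a signed measure is its total variation, so a probability law has norm $1$. Put $d=2q+1$ and $B=\max\{\rho^{-2q},q^2\}$. Then $d\le3\sqrt B$.

For $0\le j\le d$, define
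$$x_j=\frac{\kappa+1}2-\frac{\kappa-1}2\cos\frac{j\pi}d,\qquad h_j=\frac{1/x_j-1/\kappa}{1-1/\kappa}.$$
Then $h_0=1$, $h_d=0$ and $0\le h_j\le1/x_j\le1$. Let $\omega_j=(-1)^j/d$, halved for $j=0$ and $j=d$, so that $\sum_j|\omega_j|=1$.

By summing roots of unity, $\sum_j\omega_j\cos(rj\pi/d)$ equals $1$ if $r\equiv d\pmod{2d}$ and $0$ otherwise. With $|\omega_j|$ in place of $\omega_j$, the condition becomes $r\equiv0\pmod{2d}$. In particular,
$$\sum_j\omega_jQ(x_j)=0\quad\text{for every polynomial $Q$ of degree at most }2q.\tag{2}$$

The Poisson kernel expansion $1/x_j=\kappa^{-1/2}\big(1+2\sum_{r\ge1}\rho^r\cos(rj\pi/d)\big)$ gives
$$\sum_j\frac{\omega_j}{x_j}=\frac{2\rho^d}{\sqrt\kappa(1-\rho^{2d})},\qquad \sum_j\frac{|\omega_j|}{x_j}=\frac{1+\rho^{2d}}{\sqrt\kappa(1-\rho^{2d})}.$$
Set $\varepsilon=h\cdot\omega$. Since $\sum_j\omega_j=0$ and $1-1/\kappa=4\rho/(1+\rho)^2$, we obtain
$$0<\varepsilon\le1,\qquad (1-1/\kappa)\,\varepsilon\ge\frac{2\rho^d}{\sqrt\kappa},\qquad \sum_j|\omega_j|h_j\le2\rho^{-2q}\varepsilon\le2B\varepsilon.\tag{A}$$

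## B Fundamental result for probes

**Lemma B.1.** Let $P_\pm$ have smooth, compactly supported densities on the symmetric matrices. Suppose their characteristic functions agree at every symmetric matrix of rank at most $2q$. Then every $q$-probe procedure has the same output law under both.

*Proof.* Let $\psi$ be the difference of the densities. Fix a subspace $V$ of dimension at most $q$, with orthogonal projector $\Pi$. Let $\mathcal N$ be the space of symmetric matrices that vanish on $V$.

Every $\Xi\in\mathcal N^\perp$ satisfies $(I-\Pi)\Xi(I-\Pi)=0$. Hence $\Xi=\Pi\Xi+(I-\Pi)\Xi\Pi$ has rank at most $2q$. The function $A\mapsto\int_{A+\mathcal N}\psi$ on $\mathcal N^\perp$ is therefore continuous, compactly supported, and has zero Fourier transform. So $\psi$ integrates to zero over every translate of $\mathcal N$.

Fix the seed, and assume without loss that exactly $q$ probes are made. Let $\phi(A)$ be a bounded measurable function of the output. The matrices consistent with given answers to the first $j$ probes form an affine space. We claim that $\phi\psi$ integrates to zero over each such space.

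For $j=q$, the function $\phi$ is constant on the space, and the previous paragraph applies. For $j<q$, the next direction is constant on the space. Its possible answers divide the space into parallel spaces of level $j+1$, so the claim follows by Fubini's theorem and backward induction. Take $j=0$ and average over the seed. ∎

**Lemma B.2.** Let $P_\pm$ be laws on $\{I\preceq A\preceq\kappa I\}$, invariant under conjugation by orthogonal matrices that fix $b$. Suppose they give the same expectation to
$$\det Q(A)^{-1/2}\exp\big(b^TS(A)Q(A)^{-1}b\big)$$
for all real polynomials $Q,S$ of degree at most $2q$ with $Q>0$ on $[1,\kappa]$. Then their characteristic functions agree at every symmetric matrix of rank at most $2q$.

*Proof.* For $X\in\mathbb R^{m\times2q}$, put
$$H(X)=\int e^{-\operatorname{tr}(X^TAX)/2}\,d(P_+-P_-)(A).$$
This function is bounded and continuous. By invariance, it depends only on $(X^TX,X^Tb)$.

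For $\Sigma\succ0$ and $s\in\mathbb R^{2q}$, consider
$$\int H(X)\exp\big(-\tfrac12\operatorname{tr}(\Sigma X^TX)+b^TXs\big)\,dX.$$
Since $H(XO)=H(X)$ for orthogonal $O$, we may assume $\Sigma=\operatorname{diag}(t_1,\dots,t_{2q})$. Integrating each column of $X$ gives
$$(2\pi)^{mq}\int\prod_{i=1}^{2q}\det(A+t_iI)^{-1/2}\exp\big(\tfrac12s_i^2\,b^T(A+t_iI)^{-1}b\big)\,d(P_+-P_-).$$
This vanishes by hypothesis, with $Q(x)=\prod_i(x+t_i)$.

Thus the image of the measure $H(X)e^{-\|X\|_F^2/2}dX$ under $X\mapsto(X^TX,X^Tb)$ has a Laplace transform that vanishes near the origin. The image is therefore zero. As $H$ factors through the same map, $\int H^2e^{-\|X\|_F^2/2}dX=0$, so $H=0$.

The formula for $H$ is entire in $X$, so it also vanishes for complex $X$. If $\Xi$ is real symmetric of rank at most $2q$, its spectral decomposition gives a complex $X$ with $XX^T=-2\mathrm i\,\Xi$. Then $H(X)$ is the difference of the characteristic functions at $\Xi$. ∎

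## C The proof of Lemma 5.1

Let $y$ be uniform on the unit sphere, and let $M\succ0$. Then
$$E(y^TMy)^{-m/2}=(\det M)^{-1/2},\qquad m\,E\big[(y^TMy)^{-m/2-1}yy^T\big]=(\det M)^{-1/2}M^{-1}.\tag{3}$$
The first identity is the Gaussian integral in polar coordinates. The second is its derivative in $M$.

In Algorithm 1, $\|Y\|\le1$, so $I\preceq M\preceq\tau I$. Also $y_i=T_i(Y)y_0$ has norm at most $1$. We use the identity
$$T_i=2T_{\lceil i/2\rceil}T_{\lfloor i/2\rfloor}-T_{i\bmod2}.$$
With $i=2q$, it gives $s=y_0^TMy_0\ge1$. All polynomials in $A$ commute, so together with (3) it also gives
$$m\,E[s^{-m/2-1}\hat S]=(\det M)^{-1/2}\sum_i\beta_iT_i(Y)M^{-1}=(\det M)^{-1/2}A^{-1}.$$
Hence $E\hat g=\tau^{m/2}(\det M)^{-1/2}g$, and the scalar is at least $1$.

The polynomial $\sum_i\beta_iT_i$ is bounded by $\tau$ on $[-1,1]$, so $|\beta_i|\le2\tau$. Therefore $\|\hat S\|\le12q\tau$, and $\|\hat g\|\le\tau^{m/2}(1+12qm\tau)\le\sigma$. ∎

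## D Properties of the hard distributions

In the next lemma, $z$ will change the eigenvalue multiplicities, and $v$ will change the spectral weights of $b$.

**Lemma D.1.** There are laws $\nu_\pm$ on pairs $(z,v)\in\mathbb Z^{d+1}\times\mathbb R^{d+1}$, and numbers $\bar z_j$ with $\sum_j\bar z_j\le46B$, such that:

1. Under both laws, $\sum_jz_j=\sum_jv_j=0$, $|z_j|\le\bar z_j$ and $|h\cdot v|\le2\varepsilon$. Also $|v_0|,|v_d|\le2$, and $|v_j|\le2/d$ for $0<j<d$.
2. $E_{\nu_+}[h\cdot v]-E_{\nu_-}[h\cdot v]\ge\varepsilon/2$.
3. For all $Q,S$ as in Lemma B.2, both laws give the same expectation to
$$\chi(z,v)=\prod_jQ(x_j)^{z_j}\,\exp\Big(\sum_jv_j\frac{S(x_j)}{Q(x_j)}\Big).$$

*Proof.* All variables $t,t_j,t_j'$ below are independent and uniform on $[-1,1]$.

*Step 1: the multiplicities.* Put $W=3\sqrt B$ and $a=(\omega_jh_j)_{j=1}^d$. Let $\mu$ be the law of the vector $\zeta\in\mathbb R^d$ with
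$$\zeta_j=t\,a_j/\varepsilon+W(t_j+t_j').$$
The derivative along $u$ of the uniform law on the segment $[-u,u]$ has norm at most $1$. Convolution with a probability law does not increase norms. Hence
$$\|\partial_a\mu\|\le\varepsilon,\qquad\|\partial_j\mu\|\le1/W,\qquad\|\partial_j^2\mu\|\le1/W^2.$$

Set $z_j=\lfloor\zeta_j\rfloor$ for $j\ge1$, and $z_0=-\sum_{j\ge1}z_j$. Let $U$ be the law of $z$, and let $U_j$ be the law of $z+e_j-e_0$. Rounding commutes with integer shifts and does not increase total variation. Taylor's formula for the unit shifts of $\mu$, together with (A), gives
$$\|U_j-U\|\le\frac1W\le\frac1d,\qquad \Big\|\sum_{j=1}^d\omega_jh_j(U_j-U)\Big\|\le\varepsilon+\frac{\|a\|_1}{2W^2}\le2\varepsilon.\tag{4}$$

On the supports of all these laws, $|z_j|\le\bar z_j:=|a_j|/\varepsilon+2W+1$ for $j\ge1$. These bounds sum to at most $2B+3\sqrt B(6\sqrt B+1)\le23B$. We may therefore take $\bar z_0=23B$.

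*Step 2: the weights.* Define vectors in $\mathbb R^{d+1}$ by
$$u_0=\omega,\qquad u_d=\varepsilon(e_0-e_d),\qquad u_j=\frac{e_j-e_d-h_j(e_0-e_d)}d\quad(0<j<d).$$
Each has coordinate sum zero. Moreover, $h\cdot u_0=h\cdot u_d=\varepsilon$, and $h\cdot u_j=0$ for the other $j$.

Let $V$ be the law of $\sum_{j=0}^dt_ju_j$. Let $V_j$ be the signed measure obtained by replacing the law of $t_j$ with mass $\frac12$ at $1$ and mass $-\frac12$ at $-1$. Then $\|V_j\|\le1$, and for every $R\in\mathbb R^{d+1}$,
$$\int e^{R\cdot v}\,dV_j=(R\cdot u_j)\int e^{R\cdot v}\,dV.\tag{5}$$
On the supports of these measures, $|h\cdot v|\le2\varepsilon$. Interior coordinates are at most $2/d$ in absolute value. The two end coordinates are at most $\frac1{2d}+\varepsilon+\frac{d-1}d\le2$.

*Step 3: exact cancellation.* Define the signed measure
$$\nu=U\otimes V_0+\frac1\varepsilon\sum_{j=1}^d\omega_jh_j(U_j-U)\otimes V_d+d\sum_{j=1}^{d-1}\omega_j(U_j-U)\otimes V_j.$$
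By (4), $\|\nu\|\le1+2+1=4$. The total mass of $\nu$ is zero. Each $U_j-U$ also has mass zero, so
$$\int h\cdot v\,d\nu=h\cdot u_0=\varepsilon.$$

Write $Q_j=Q(x_j)$ and $R_j=S(x_j)/Q_j$. Shifting $z$ by $e_j-e_0$ multiplies $\chi$ by $Q_j/Q_0$. Using (5) and $\sum_j\omega_j=0$,
$$\frac{\int\chi\,d\nu}{\int\chi\,d(U\otimes V)}=\omega\cdot R+\sum_{j=0}^d\omega_j\Big(\frac{Q_j}{Q_0}-1\Big)(R_j-R_d)=\frac1{Q_0}\sum_{j=0}^d\omega_j\big(S(x_j)-R_d\,Q(x_j)\big).$$
The last sum vanishes by (2).

Let $\nu_\pm$ be the positive and negative parts of $\nu$, each divided by $\|\nu\|/2$. Items 1 and 3 have been shown. The difference in item 2 equals $2\varepsilon/\|\nu\|\ge\varepsilon/2$. ∎

### D.1 Proof of Theorem 6.2

Let $N=\lfloor m/(100B)\rfloor=\lfloor1000\Lambda\rfloor$. Since $\Lambda\ge1$, we have $N\ge512\Lambda$. Choose integers $\bar m_j\ge2N\bar z_j+1$ with sum $m$. This is possible because
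$$92NB+2(d+1)\le100NB\le m.$$
Set $\bar w_j=1/(3d)$ for $0<j<d$. Choose $\bar w_0=\bar w_d\ge1/3$ so that $\sum_j\bar w_j=1$.

Draw $N$ independent pairs $(z^{(i)},v^{(i)})$ from $\nu_\pm$, and set
$$m_j=\bar m_j-2\sum_iz_j^{(i)},\qquad w=\bar w+\frac1{6N}\sum_iv^{(i)}.$$
By Lemma D.1(1), the $m_j$ are positive integers with sum $m$, and $w$ is a probability vector.

Let $D$ be diagonal, with eigenvalue $x_j$ repeated $m_j$ times. Let $b'$ have entry $\sqrt{w_j}$ at the first coordinate of the $j$-th eigenspace, and zeros elsewhere. Put $A=ODO^T$, where $O$ is uniform among orthogonal matrices with $Ob'=b$. Call the resulting laws $P_\pm^0$. They have the invariance required by Lemma B.2.

*Agreement.* The function in Lemma B.2 equals
$$\prod_jQ(x_j)^{-m_j/2}\exp\Big(\sum_jw_j\frac{S(x_j)}{Q(x_j)}\Big).$$
This is a constant times $\prod_i\chi(z^{(i)},v^{(i)})$, where $\chi$ is formed from $Q$ and $S/(6N)$. By independence and Lemma D.1(3), its two expectations agree. So the characteristic functions of $P^0_\pm$ agree at rank at most $2q$.

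*Separation.* We have
$$b^TA^{-1}b=\sum_j\frac{w_j}{x_j}=\text{const}+\frac{(1-1/\kappa)\varepsilon}6\cdot\frac1N\sum_i\frac{h\cdot v^{(i)}}\varepsilon.$$
The summands lie in $[-2,2]$, and their means under $\nu_\pm$ differ by at least $1/2$. Let $c$ be the midpoint of the two means of $b^TA^{-1}b$.

By Hoeffding's inequality, the average deviates by more than $1/8$ in a given direction with probability at most $e^{-N/512}\le e^{-\Lambda}$. Outside this event, (A) gives
$$\pm(b^TA^{-1}b-c)\ge\frac{(1-1/\kappa)\varepsilon}{48}\ge\frac{\rho^d}{24\sqrt\kappa}>\delta.$$

*Smoothing.* Let $A'$ be independent of $A$, with a smooth density compactly supported in $\{I\prec A'\prec\kappa I\}$. Let $P_\pm$ be the laws of $(1-t)A+tA'$ for a small $t>0$. They have smooth, compactly supported densities, and their characteristic functions still agree at rank at most $2q$. Lemma B.1 gives item 1. The value of $b^TA^{-1}b$ changes by at most $t\kappa$, so item 2 holds for small $t$. ∎

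### D.2 Proof of Corollary 6.3

Take $n=1$, $J=b^T$ and $c$ from Theorem 6.2, padding with zeros if $n>1$. Put $\eta=e^{-\Lambda}\le1/2$.

For item 1, let $\sigma_*$ be the supremum, which we may assume is finite. The mean of $\hat g$ is at least $(1-\eta)\delta-\eta\sigma_*$ under $P_-$. Under $P_+$ it is at most the negative of this number. The two means are equal, so $\sigma_*\ge\delta(1-\eta)/\eta$.

For item 2, compare the estimate with $c$. This comparison has the same law under $P_+$ and $P_-$. Under one of them, the estimate is on the side of $c$ given by Theorem 6.2(2) with probability at most $1/2$. Under that law the procedure succeeds with probability at most $1/2+\eta$, and so the same holds for some $A$. Finally, $\|Ax-b\|<\delta$ implies $|b^Tx-b^TA^{-1}b|<\delta$. ∎

## E Properties of the hard games

**Lemma E.1.** Let $(c,b^T,b,A)$ be admissible with $n=1$, and let $\lambda>0$ and $R\ge1$. There is a one-step game with bounded rewards and $C^4$ reward models such that, for $|\theta_l|,\|\theta_e\|\le R$,
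$$f=c\theta_l+b^T\theta_e+\text{const},\qquad L=\tfrac\lambda2\theta_e^TA\theta_e+\lambda\theta_l\,b^T\theta_e+L_0,$$
where $L_0$ does not depend on $\theta_e$.

The radius $R$ leaves room for bounded perturbations outside $\Theta$.

*Proof.* On a circle of length $5R$, choose a smooth positive function $\phi$ with $\phi(x)=e^{\lambda x^2/2}$ for $|x|\le2R$. Let $u$ be the threefold convolution of the periodized Laplace density of scale $s$. It is positive and has Fourier multiplier $(1+s^2\xi^2)^{-3}$, so it is $C^4$. Put $v=(1-s^2\partial^2)^3\phi$. Then $u*v=\phi$, and $v>0$ for small $s$.

The learner chooses $a_l\in\{0,1\}$. The expert chooses a pair $(i,y)$, with $i\in\{0,1,2\}$ and $y$ on the circle. Write $t=b^T\theta_e$. Define probability vectors $p_l$ and $p_e$ by
$$p_l(1)=\frac12+\frac{\theta_l}{4R},\qquad p_e(1)=\frac14+\frac t{8R},$$
$$-\ln p_e(0)=C_0+\tfrac\lambda2\theta_e^T(A-I)\theta_e-\tfrac\lambda2t^2+\ln v(t).$$
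Here $C_0$ is large enough that $p_e(0)\le1/4$ throughout the region. The remaining entries make each vector sum to $1$.

Take the reward models
$$r_{\theta_l}=\ln p_l(a_l)+\ln u(\theta_l+y),\qquad r_{\theta_e}=\ln p_e(i)+\ln v(t-y).$$
They are bounded and $C^4$. The joint policy is the product law
$$p_l(a_l)\,p_e(i)\,\frac{u(\theta_l+y)\,v(t-y)}{\phi(\theta_l+t)}.$$

The true learner reward $r_l=-4Rc\,\mathbf 1[a_l=1]-8R\,\mathbf 1[i=1]$ gives the stated $f$. Let the true expert reward be $r_e=-i+\cos(2\pi y/(5R))$. The expert then plays $(0,0)$ whatever the learner does. With one demonstration,
$$L=-\ln p_l(a_l)-\ln u(\theta_l)-\ln p_e(0)-\ln v(t)+\tfrac\lambda2(\theta_l+t)^2+\tfrac\lambda2\|\theta_e\|^2.$$
Substituting $p_e(0)$ gives the stated form. ∎

In this game, $\theta_e^*(\theta_l)=-\theta_lA^{-1}b$ lies in $\Theta$. The data $(c,J,b,A)$ are the same at every point, and $F(\theta_l)=g\theta_l+\text{const}$. Assumption 6.1 therefore holds for every $\ell\ge1$.

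## F Proofs of the convergence results

### F.1 Proof of Theorem 6.4

Let $\Psi(\theta)=F(\hat\theta)+\ell\|\hat\theta-\theta\|^2$. Optimality of $\hat\theta$ gives
$$\langle\nabla F(\hat\theta),\theta-\hat\theta\rangle\ge2\ell\|\theta-\hat\theta\|^2.$$
Since $\nabla F$ is $\ell$-Lipschitz, it follows that $\langle\nabla F(\theta),G(\theta)\rangle\ge\frac12\|G(\theta)\|^2$. By Lemma 5.1, the same inequality holds with $E\hat g$ in place of $\nabla F(\theta)$.

Let $\theta^+$ be the next iterate. Projection is nonexpansive, so
$$E\Psi(\theta^+)\le F(\hat\theta)+\ell E\|\theta-\alpha\hat g-\hat\theta\|^2\le\Psi(\theta)-\tfrac\alpha2\|G(\theta)\|^2+\ell\alpha^2\sigma^2.$$
Admissibility gives $\|\nabla F\|\le2$, hence $\Psi(0)-\min\Psi\le F(0)-\min F\le2$. Summing over the iterations,
$$\mathcal E_K\le\frac4{\alpha K}+2\ell\alpha\sigma^2=4\sqrt2\,\sigma\sqrt{\ell/K}.\qquad∎$$

### F.2 Proof of Theorem 6.5

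The hypothesis gives $\eta:=e^{-\Lambda}\le1/(16K)$, and in particular $\Lambda\ge1$. Take $b,c,P_\pm$ from Theorem 6.2. For each $A$, use the game of Lemma E.1.

Here $\Theta=[-1,1]$, so clipping a step to $[-2,2]$ does not change the next iterate. Under either step-size rule, (1) can therefore be written as
$$\theta_l(k+1)=\Pi_{[-1,1]}\big(\theta_l(k)-\gamma_k\xi_k\big).$$
The $\gamma_k\in[0,1]$ are deterministic. Given $A$, the $\xi_k\in[-2,2]$ are i.i.d. outputs of one $q$-probe procedure. Let $\mu(A)$ be their mean.

*Choice of the game.* By Theorem 6.2, $\mu$ has the same average under $P_+$ and $P_-$. Suppose this average is at most $0$. The other case is symmetric, using $P_+$ and reflecting the interval.

Under $P_-$, the event $g\ge\delta$ has probability at least $1-\eta\ge1/2$. The integral of $\mu$ over this event is at most $2\eta$. Hence some $A$ satisfies $g\ge\delta$ and $\mu(A)\le4\eta$. Fix this $A$. The minimizer of $F$ is then $-1$.

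*The iterates stay away from the minimizer.* We use the duality between reflected and absorbed walks [19]. Fix $k<K$, and define
$$a_0=-\tfrac12,\qquad a_j=a_{j-1}+\gamma_{k-j}\xi_{k-j}\quad(1\le j\le k).$$
Let $T$ be the first $j$ with $a_j\notin(-1,1]$, or $T=k$ if there is none.

While $a_{j-1}\in(-1,1]$, the inequality $\theta_l(k-j+1)\ge a_{j-1}$ is equivalent to $\theta_l(k-j)\ge a_j$. The iterates lie in $[-1,1]$ and start at $0$, so
$$\{\theta_l(k)\ge-\tfrac12\}=\{\theta_l(k-T)\ge a_T\}=\{a_T\le0\}.$$
Optional stopping gives $Ea_T\le-\frac12+4\eta k\le-\frac14$. Since $a_T\ge-3$, we also have $Ea_T\ge-3\Pr(a_T\le0)$. Therefore $\Pr(\theta_l(k)\ge-\frac12)\ge\frac1{12}$.

On this event, $G(\theta_l(k))=\min\{g,\,2\ell(\theta_l(k)+1)\}\ge\delta$. Averaging over $k$ gives $\mathcal E_K\ge\delta^2/12$. ∎

### F.3 Proof of Corollary 6.6

Theorem 6.4 gives $C(m,q)\le6\sigma$. The upper bound follows from
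$$\ln\frac{1+\rho^{2q}}{1-\rho^{2q}}\le\frac{2\rho^{2q}}{1-\rho^2}.$$

For the lower bound, $q^2\rho^{2q}$ is bounded in terms of $\kappa$. So $\Lambda\ge c'm\rho^{2q}$ for some $c'>0$ depending only on $\kappa$. If $\Lambda<3$, the claim follows from $C(m,q)\ge1$.

Otherwise, apply Theorem 6.5 with $K=\lfloor e^\Lambda/16\rfloor\ge e^\Lambda/32$. This gives
$$C(m,q)\ge\delta^2e^{\Lambda/2}/72.$$
In this case $\rho^{2q}\ge1/m$, so $\delta\ge\rho/(25m\sqrt\kappa)$. Taking logarithms proves the lower bound.

By the two bounds, $C(m,q)$ is polynomially bounded exactly when $m\rho^{2q}=\mathcal O(\ln m)$. Solving for $q$ gives the last statement. ∎

## G Limitation

Theorem 6.5 applies to stateless methods with a hard cap of $q$ probes per iteration. It does not cover momentum, estimators that change with $k$, or estimators that read the iterates, objective values or earlier probes. It also does not cover random truncation with no cap. The hard games use nonlinear reward models and a continuous expert action.

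Theorem 6.4 assumes exact inner solutions and derivatives, and assumes that the hypergradient formula of [1] is the gradient of $F$.

The two exponents agree up to a universal constant when $\rho^{2q}\le q^{-2}$. For smaller $q$, they agree only up to a factor depending on $\kappa$. Numerical constants have not been optimized.
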